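# Exact Unlearning in Linear MDPs with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing exact unlearners for reinforcement learning keep a record of every episode. We show that in linear Markov decision processes, memory polylogarithmic in the number of episodes $K$ suffices, even when a request gives only the position of the user to be removed. With feature dimension $d$ and horizon $H$, our learner stores $\widetilde{\mathcal O}(d^4H^5)$ numbers and transitions and has regret $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^{9/2}H^5/\rho)$. Our unlearner is exact, and with probability at least $1-\rho$ it changes nothing, so the entire retained state is $\rho$-TV-stable. The previous guarantee for this problem needs memory linear in $K$ and has an additional $\sqrt{K/\rho}$ regret term. When our unlearner retrains, it may query users who arrived before the removed one. We prove that this is necessary: an exact unlearner that queries only later users and retains $m$ bits forces regret $\Omega(K/\sqrt m)$, whatever its running time.

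## 1 Introduction

A system that learns from its users may be asked to remove one of them. Exact unlearning requires that, after the request, the system be distributed exactly as if it had been trained on the edited data (Ullah et al., 2021). Retraining meets this requirement, so the task is to meet it at lower cost.

In reinforcement learning, each user affects the policies under which all later data are collected. Nguyen-Tang & Arora (2026) showed that efficient exact unlearning is nevertheless possible in tabular MDPs. Anonymous (2027) extended this to linear MDPs, with retraining probability $\rho$, memory $\mathcal O(d^2HK)$, and regret
$$\widetilde{\mathcal O}\big(dH^{3/2}\sqrt K+d^2H^3\sqrt{K/\rho}+d^9H^8/\rho\big).$$

Both methods decide whether to retrain by a likelihood-ratio test that depends on the old user's trajectory. They therefore store every user's data in order to be able to remove any one user. Nguyen-Tang & Arora ask whether sublinear space is compatible with exact unlearning and strong utility. Anonymous (2027) leaves open the trade-off between memory, utility and computation.

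We show that polylogarithmic space suffices in linear MDPs, and we identify the access to data that this requires.

- **Exact unlearning in small memory.** Our learner and unlearner store $\widetilde{\mathcal O}(d^4H^5)$ numbers and transitions. The unlearner is never given the old user. With probability at least $1-\rho$, it only tosses a coin and performs one lookup (Theorems 1 and 2).
- **Regret guarantees.** The regret is $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^{9/2}H^5/\rho)$. The leading term is minimax optimal, and the cost of stability is additive (Theorem 2).
- **A memory lower bound.** The earlier unlearners query only users who arrived after the removed one. Every exact unlearner of this kind needs $\widetilde\Omega(K)$ bits for regret $\widetilde{\mathcal O}(\sqrt K)$ (Theorem 3).

**Overview of Techniques.** The first difficulty is that Bellman targets change during learning, which is why least-squares value iteration stores its transitions. We add each transition's current Bellman residual to a noisy running sum. A small random buffer then corrects this sum for all future targets. Those targets lie between the current optimistic and pessimistic values, so the sampling probability can be quadratic in the gap between them. These probabilities have a polylogarithmic sum.

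The second difficulty is that the unlearner no longer knows what the old user contributed. We let the learner keep a checksum of all contributions, but only with probability $\rho/3$. On runs without the checksum, the unlearner usually does nothing, which leaves a small bias. On runs with the checksum, it recovers the old contribution by replaying the other users. It then samples from a distribution with the opposite bias, scaled so that the two cancel exactly.

For the lower bound, we show that exact unlearning without access to earlier users makes the users conditionally independent given the retained state. A state of $m$ bits with this property is worth only $\mathcal O(m)$ samples.

## 2 Related Work

**Machine unlearning.** Exact unlearning through TV stability and coupling is due to Ullah et al. (2021) and Ullah & Arora (2023). Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the space needed by schemes that do not revisit the retained data. Radić et al. (2026) show that unlearning from the model and the forget set alone can force memorization. In our setting the retained users can be revisited, but only rarely. Our residual distribution uses the minorization idea behind the splitting construction of Nummelin (1978), and our checksum is the usual parity check for one erasure.

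**Unlearning in sequential decision making.** The closest work is Anonymous (2027), whose model, request format and cost accounting we adopt. The formulation originates with Nguyen-Tang & Arora (2026), who also prove an $\Omega(SAH/\rho)$ regret lower bound for TV-stable tabular learners.

**Linear MDPs and memory.** Linear MDPs were studied by Jin et al. (2020). From LSVI-UCB$^{++}$ (He et al., 2023) we take variance weighting, monotone upper and lower value estimates, and the decomposition of the regression error around $V^\star$. That algorithm attains the $dH^{3/2}\sqrt K$ lower bound of Zhou et al. (2021) up to logarithms. Determinant-based switching comes from Abbasi-Yadkori et al. (2011).

Without unlearning, Zanette & Wainwright (2022) obtain a non-minimax $\sqrt K$ regret bound with $\widetilde{\mathcal O}(d^3H^2)$ storage when initial states are i.i.d. Online row sampling (Cohen et al., 2016) was adapted by Kong et al. (2021) to define bonuses and switching times. Our estimator combines such sampling with reference–advantage decomposition (Zhang et al., 2020), in the augmented inverse-probability form of Robins et al. (1994).

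**Private sequential learning.** Chen et al. (2025) and Zhou (2026) obtain an additive privacy cost in linear contextual bandits by weighted regression. Zhou uses the uncertainty weights of He et al. (2022) and adds noise once per block in normalized coordinates. We use both devices. Initializing a running sum with noise comes from pan-private streaming (Dwork et al., 2010).

## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_B^2=x^\top Bx$, and $[x]_+=\max\{x,0\}$. The projection of $x$ onto an interval $J$ is $[x]_J$. Logarithms are natural, and $\widetilde{\mathcal O}$ hides powers of $\log(dHK/(\rho\delta))$.

### 3.1 Markov decision process

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, unknown kernels $P_h$, and known rewards $r_h\in[0,1]$. Put
$$P_hV(s,a)=\int V(s')P_h(\mathrm ds'\mid s,a),\qquad \mathbb V_hV=P_hV^2-(P_hV)^2.$$
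Value functions $V_h^\pi,V_h^\star,Q_h^\star$ are defined as usual and vanish at stage $H+1$. Episode $k$ uses policy $\pi^k$ from an initial state $s_1^k$, which may depend on the past. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

### 3.2 Linear MDP

**Assumption 1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that $r_h$ is linear in $\phi$ and $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. The vector of signed measures $\mu_h$ satisfies $\|\int f\,\mathrm d\mu_h\|_2\le\sqrt d$ for all measurable $f:\mathcal S\to[0,1]$.

### 3.3 Exact unlearning

A user $z_k$ is a response tree that specifies an initial state and the response to every action sequence. Given a policy, the environment oracle returns the corresponding trajectory of that user. A learner maps users to policies and metadata, $\mathsf A(z_{1:t})=(\pi^{1:t},M)$. Our metadata determines the policies, so we identify the output with $M$.

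A request $(k,z')$ asks that $z_k$ be replaced by $z'$. Let $Z=z_{1:t}$, and let $Z'$ be the edited sequence. The unlearner receives the learner's output and $(k,z')$. It may query the oracle on users in $Z'$, which is the access that retraining from scratch needs. It cannot query $z_k$.

**Definition 1 (Exact unlearning).** An unlearner $\mathcal U$ is exact if $\mathcal U(\mathsf A(Z),k,z')$ and $\mathsf A(Z')$ have the same law for all $Z,k,z'$.

**Definition 2 (TV stability).** An output is $\rho$-TV-stable if its laws on any two sequences differing in one user are within total variation distance $\rho$.

**Definition 3 (Forward unlearner).** An unlearner is *forward* if it queries only $z'$ and users $z_i$ with $i>k$.

The unlearning algorithms of Nguyen-Tang & Arora (2026) and Anonymous (2027) are forward. As in the latter paper, time counts exact arithmetic operations, and memory counts stored numbers and transitions. The users behind the oracle are not part of the learner's memory.

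## 4 TV-Stable Learner

Fix $\rho\in(0,1]$ and $\delta\in(0,1)$. We use the following parameters, whose constants are not optimized:
$$
\begin{gathered}
\Xi=\frac{8dHK}{\rho\delta},\quad \iota=\log\Xi,\quad \alpha=\frac\rho3,\quad \lambda=H^{-2},\quad \beta=100\sqrt{d\iota},\quad \kappa=100d^2H\iota,\\
\tau=\frac{32\beta\kappa H^2}{\alpha},\quad b=\frac{\sqrt d}{4\beta^2\kappa},\quad p_0=\frac{\alpha}{8HK},\quad N=4dH\iota,\quad n_{\max}=4\cdot10^5\beta^2\kappa dH^4\iota .
\end{gathered}\tag{1}
$$
Thus $\beta^2\kappa=10^6d^3H\iota^2$ and $n_{\max}=\mathcal O(d^4H^5\iota^3)$. Let $\chi_1(x)=x$ and $\chi_2(x)=x^2/(2H)$. Both are $1$-Lipschitz maps from $[0,H]$ to itself.

### 4.1 Variance-weighted statistics

Episodes are grouped into *epochs*. Each epoch has a *frame*, which contains, for every stage $h$, a matrix $\Sigma_h\succeq\lambda I$ and vectors $\bar\theta_h^{(1)},\bar\theta_h^{(2)},\underline\theta_h\in\mathbb R^d$. A subscript $k$ refers to the frame used in episode $k$. With $u_{k,h}=\|\phi\|_{\Sigma_{k,h}^{-1}}$, define the following functions of $(s,a)$:
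$$
\begin{aligned}
\bar Q_{k,h}&=\min_{i\le k}\big[r_h+\langle\phi,\bar\theta^{(1)}_{i,h}\rangle+\beta u_{i,h}\big]_{[0,H]},\\
\underline Q_{k,h}&=\max_{i\le k}\big[r_h+\langle\phi,\underline\theta_{i,h}\rangle-\beta u_{i,h}\big]_{[0,H]}.
\end{aligned}\tag{2}
$$
Each extremum has one distinct term per epoch. Let $\bar V_{k,h}$ and $\underline V_{k,h}$ be the maxima over actions, both zero at stage $H+1$. The policy $\pi^k$ is greedy for $\bar Q_k$, with fixed tie-breaking. Put $\Gamma_{k,h}=[\bar V_{k,h}-\underline V_{k,h}]_+$, and define
$$
\begin{aligned}
m^{(j)}_{k,h}&=\big[\langle\phi,\bar\theta_{k,h}^{(j)}\rangle\big]_{[0,H]},\qquad j=1,2,\\
\Delta_{k,h}&=\big[\langle\phi,\bar\theta^{(1)}_{k,h}-\underline\theta_{k,h}\rangle\big]_{[0,H]}+2\beta u_{k,h},\\
1/w_{k,h}&=\big[2Hm^{(2)}_{k,h}-(m^{(1)}_{k,h})^2\big]_{[0,H^2]}+H+\tau\Delta_{k,h}.
\end{aligned}\tag{3}
$$
These are the moment estimates, an uncertainty width, and the regression weight. Along a trajectory they are evaluated at $(s_h^k,a_h^k)$, and we write $\phi_h^k=\phi(s_h^k,a_h^k)$.

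### 4.2 Accumulating and sampling the statistics

**Accumulators.** The residuals of a transition are
$$e^{(j)}_{k,h}=\chi_j\big(\bar V_{k,h+1}(s^k_{h+1})\big)-m^{(j)}_{k,h}\in[-H,H].$$
The contribution of episode $k$ is
$$g_k=\big(\Sigma_{k,h}^{-1/2}w_{k,h}\phi_h^k\,e_{k,h}^{(j)}\big)_{h\in[H],\,j\in[2]}\in\mathbb R^{2dH}.\tag{4}$$
Let $f(x)\propto e^{-\|x\|_1/b}$ be the product Laplace density on $\mathbb R^{2dH}$, and let $\mathrm{Lap}(x)$ be its translate by $x$. Epoch $\ell$ has one accumulator $Y_\ell$. It starts at a draw from $\mathrm{Lap}(0)$, and each contribution in the epoch is added to it.

**Buffer.** Define
$$
\psi(x)=\frac{x^2}{H+\tau x},\qquad y_{k,h}=\Delta_{k,h}+\Gamma_{k,h+1}(s^k_{h+1}),\qquad p_{k,h}=p_0+\kappa\psi(y_{k,h}).\tag{5}
$$
After each transition, draw $\xi_{k,h}\sim\mathrm{Bernoulli}(p_{k,h})$ with fresh randomness. If $\xi_{k,h}=1$, append to the buffer a *record* containing $(k,h)$, the transition, and $w_{k,h},p_{k,h},e^{(1)}_{k,h},e^{(2)}_{k,h}$. If the buffer has at least $n_{\max}$ records when an episode starts, we instead set all its $p_{k,h}$ to zero. Given the trajectory, episode $k$ leaves no record with probability
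$$q_k=\prod_{h=1}^H(1-p_{k,h}).$$

**Regression.** The buffer defines the Gram matrix
$$\Lambda_{k,h}=\lambda I+\sum_{i<k:\,\xi_{i,h}=1}\frac{w_{i,h}}{p_{i,h}}\phi_h^i(\phi_h^i)^\top .$$
When an epoch opens at episode $k$, we estimate $\theta_h^{(j)}(V):=\int\chi_j(V)\,\mathrm d\mu_h$ by
$$
\widehat\theta^{(j)}_{k,h}(V)=\Lambda_{k,h}^{-1}\Big[\sum_{\ell}\Sigma_{(\ell),h}^{1/2}Y^{(j)}_{\ell,h}
+\sum_{i<k:\,\xi_{i,h}=1}\frac{w_{i,h}}{p_{i,h}}\phi_h^i\big(\chi_j(V(s^i_{h+1}))-e^{(j)}_{i,h}\big)\Big].\tag{6}
$$
Here $\ell$ ranges over completed epochs, $\Sigma_{(\ell),h}$ is the matrix of epoch $\ell$, and $Y_{\ell,h}^{(j)}$ is block $(h,j)$ of its accumulator.

### 4.3 Rare-switching learner

**Algorithm 1: LEARN**

Draw a flag $F\sim\mathrm{Bernoulli}(\alpha)$. If $F=1$, initialize a checksum at $0\in\mathbb R^{2dH+1}$. For $k=1,\dots,K$:

1. Open a new epoch if $k=1$, or if $\det\Lambda_{k,h}\ge2\det\Sigma_{k-1,h}$ for some $h$. To do so, set, for $h=H,\dots,1$,
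$$\Sigma_{k,h}=\Lambda_{k,h},\qquad\bar\theta_{k,h}^{(j)}=\widehat\theta_{k,h}^{(j)}(\bar V_{k,h+1}),\qquad\underline\theta_{k,h}=\widehat\theta^{(1)}_{k,h}(\underline V_{k,h+1}),$$
and then draw a new accumulator from $\mathrm{Lap}(0)$. Otherwise keep the current frame.
2. Run $\pi^k$ on user $z_k$. Add $g_k$ to the open accumulator and append the sampled records to the buffer.
3. If $F=1$, add $(g_k,q_k)$ to the checksum. Discard the trajectory.

**Metadata.** The *core* consists of the epoch starting times, frames, accumulators and buffer. The metadata $M$ consists of the core, the flag, and the checksum if $F=1$. Two features will matter below. The flag does not affect the core, and an accumulator affects no decision until its epoch ends.

## 5 Exact Unlearning by Residual Sampling

Consider a request $(k,z')$ made after $t\ge k$ episodes. Let $k_0$ be the first episode of the epoch containing $k$.

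The *prefix* $W$ is the core after Step 1 of episode $k$, with the open accumulator removed. It can be read from $M$ by deleting later epochs, records with index at least $k$, and that accumulator.

The *outcome* $O=(R,Y)$ consists of the list $R$ of records from episode $k$ and the value $Y$ of the open accumulator just after that episode. Together, $W$ and $O$ form the core after $k$ episodes. The routine $\mathrm{RESUME}(W,O)$ continues Algorithm 1 from this core on $z_{k+1},\dots,z_t$, with fresh randomness and flag $0$.

Given $W$, let $g_<=\sum_{i=k_0}^{k-1}g_i$ and $(g,q)=(g_k,q_k)$. Let $(g',q')$ be the corresponding pair for $z'$, and let $\mathcal R'$ be the law of its record list. Define
$$
\nu'=\mathcal R'\otimes\mathrm{Lap}(g_<+g'),\qquad \nu_0=\delta_\emptyset\otimes\mathrm{Lap}(g_<+g),\qquad c=(1-2\alpha)q,
$$
where $\delta_\emptyset$ is the point mass at the empty list. The *residual law* is
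$$\nu_{\mathrm{res}}=\frac{(c+\alpha)\nu'-c\,\nu_0}{\alpha}.\tag{7}$$
Lemma 4 shows that this is a probability measure and explains how to sample it.

**Algorithm 2: UNLEARN$(M,k,z')$**

If $F=0$, toss a coin with heads probability $\alpha/(1-\alpha)$, and take one of the first three branches.

- **Restart.** On heads, return a fresh run of Algorithm 1 on $Z'$ with its flag set to $1$.
- **Keep.** On tails, if the buffer has no record from episode $k$, return $M$ unchanged.
- **Redo.** On tails, if it has such a record, compute $g_<$ by replaying users $k_0,\dots,k-1$. Draw $O\sim\nu'$ and return $\mathrm{RESUME}(W,O)$.

If $F=1$, take the last branch.

- **Repair.** Replay every user $i\ne k$ under the stored frames to recompute $(g_i,q_i)$. This gives $g_<$, and subtraction from the checksum gives $(g,q)$. Draw $O\sim\nu_{\mathrm{res}}$ and return $\mathrm{RESUME}(W,O)$.

We count every branch other than Keep as retraining.

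## 6 Main Results

**Theorem 1 (TV stability and exact unlearning).** For every $t\le K$ and every user sequence, Algorithm 2 is an exact unlearner for Algorithm 1. It takes the Keep branch with probability at least $1-\rho$. Consequently, the entire output $(\pi^{1:t},M)$ is $\rho$-TV-stable. The guarantees hold at every request of any interleaving of episodes and requests that is fixed in advance.

**Theorem 2 (Regret, unlearning cost, and memory).** Use the parameters in (1).

1. Under Assumption 1, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\mathcal O\Big(dH^{3/2}\sqrt K\,\iota+\frac{d^{9/2}H^5\iota^{7/2}}{\rho}\Big).$$
2. A full run costs $C_{\mathrm{full}}=\widetilde{\mathcal O}(d^4H^3|\mathcal A|K)$. The Keep branch costs $\mathcal O(\log(dH\iota))$ and makes no oracle call. The expected cost of a request is $\widetilde{\mathcal O}(dH+\rho C_{\mathrm{full}})$.
3. On every run, both algorithms use $\mathcal O(\min\{K,dH\iota\}\,d^2H)$ numbers, together with $\mathcal O(\min\{HK,d^4H^5\iota^3\})$ records. A record contains one transition and $\mathcal O(1)$ numbers.

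The next theorem shows that no forward unlearner can have these guarantees.

**Theorem 3 (Forward unlearning needs linear memory).** There is a family of linear MDPs with $d=H=|\mathcal A|=2$, common features and rewards, and user space $\{-1,1\}$ for which the following holds. Let $\mathsf A$ be any learner that has an exact forward unlearner. Let $m=I(Z;\mathsf A(Z))$ for $Z$ uniform on $\{-1,1\}^K$, and suppose that the entire output of $\mathsf A$ is $\rho_0$-TV-stable, where $\rho_0=1$ is allowed. Then, on some MDP in the family,
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{K}{23\sqrt{1+\min\{2m,\rho_0K\}}}.$$

The mutual information $m$ is at most the number of bits needed to encode the output. A forward unlearner therefore needs $\widetilde\Omega(K)$ bits for regret $\widetilde{\mathcal O}(\sqrt K)$. Even with unlimited memory, it forces regret $\Omega(\sqrt{K/\rho})$ if the whole state is $\rho$-TV-stable and $\rho\ge1/K$.

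Our learner does have a forward unlearner if it is given linear memory, or if the request supplies the old user.

**Proposition 1 (Forward variants).** Exactness, retraining probability at most $\rho$, and the regret bound of Theorem 2 can be achieved without querying users before position $k$ in either of two ways:

- (a) by storing $\mathcal O(dHK)$ additional numbers;
- (b) within the memory bound of Theorem 2, if each request also supplies $z_k$.

**Remark 1.** The separation does not come from packing data into real numbers. On the family in Theorem 3, our metadata is determined by the flag, the Laplace draws, and a discrete summary. The summary lists the indices and transitions in the buffer and, for each epoch, the number of occurrences of each trajectory before and after the buffer filled. It has $\mathcal O(\iota^4)$ bits. The flag and Laplace draws are independent of $Z$, so $I(Z;M)=\mathcal O(\iota^4)$.

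**Comparison with prior work.** The table uses the noise choice of Anonymous (2027) that gives retraining probability $\rho$. Logarithmic factors are omitted.

| | Anonymous (2027) | Theorems 1 and 2 |
|---|---|---|
| Leading regret | $dH^{3/2}\sqrt K$ | $dH^{3/2}\sqrt K$ |
| Remaining regret | $d^2H^3\sqrt{K/\rho}+d^9H^8/\rho$ | $d^{9/2}H^5/\rho$ |
| Memory | $d^2HK$ | $\min\{d^2HK,\ d^4H^5\}$ |
| Cost without retraining | $d^4H^2+d^3H^2\lvert\mathcal A\rvert$ | $1$ |
| TV-stable output | policies and noisy metadata | all retained data |
| Retained users queried on retraining | those after $k$ | all |

For $K\ge(dH)^7$, choosing $\rho=(dH)^{7/2}/\sqrt K$ gives minimax regret up to logarithms. For fixed $d,H,|\mathcal A|$, the expected deletion cost is then $\widetilde{\mathcal O}(\sqrt K)$ and the memory is polylogarithmic.

## 7 Conclusion and Discussion

Exact unlearning in linear MDPs does not require the learner to store its training history. When requests identify users only by position, rare access to earlier users reduces the memory needed for $\sqrt K$ regret from nearly linear to polylogarithmic. As in the earlier work, exactness concerns the law of the updated state, and requests must not depend on the learner's randomness. We do not claim that the powers of $d$ and $H$ in the memory bound or the additive regret term are optimal.

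## A Auxiliary Results

### A.1 Concentration

We use Freedman's inequality in the form popularized by Beygelzimer et al. (2011). In this subsection, $\mathbb E_{i-1}$ conditions on the past of an adapted sequence $(X_i)$.

**Lemma 1.** Fix $D,L>0$. Each statement below holds with probability at least $1-e^{-L}$, simultaneously for all partial sums.

- (a) If $\mathbb E_{i-1}X_i=0$, $|X_i|\le D$, and $t\in(0,1/D]$ is fixed, then $\sum X_i\le t\sum\mathbb E_{i-1}X_i^2+L/t$.
- (b) If $0\le X_i\le D$, then $\sum X_i\le2\sum\mathbb E_{i-1}X_i+DL$.
- (c) If $0\le X_i\le D$, then $\sum\mathbb E_{i-1}X_i\le2\sum X_i+4DL$.

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum(tX_i-t^2\mathbb E_{i-1}X_i^2)$ is a supermartingale in case (a). Ville's inequality proves (a). For (b) and (c), apply (a) to $\pm(X_i-\mathbb E_{i-1}X_i)$, whose conditional variance is at most $D\,\mathbb E_{i-1}X_i$. Take $t=1/D$ and $t=1/(2D)$, respectively. ∎

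### A.2 Influence of one episode

**Lemma 2.** For every user and every history,
$$u\le H,\qquad wu\le\frac1{2\beta\tau},\qquad p\le\frac\alpha{4H},\qquad q_k\ge1-\frac\alpha4,\qquad\|g_k\|_1\le\frac{\alpha b}8.\tag{8}$$
When $p$ is given by (5), we also have
$$\frac{y^2}p\le\frac{H+\tau y}\kappa,\qquad\frac{wuy}p\le\frac1{2\beta\kappa},\qquad\frac{wu^2}p\le\frac1{4\beta^2\kappa}.\tag{9}$$

*Proof.* The first two bounds follow from $\Sigma\succeq H^{-2}I$ and $1/w\ge\tau\Delta\ge2\beta\tau u$. Next, $y\le2H+2\beta H\le4\beta H$, so
$$\kappa\psi(y)\le\kappa y/\tau\le\alpha/(8H).$$
This gives the bounds on $p$ and $q_k$. Each of the $2H$ blocks of $g_k$ has Euclidean norm at most $wuH$. Hence $\|g_k\|_1\le H^2\sqrt d/(\beta\tau)=\alpha b/8$.

The first bound in (9) follows from $p\ge\kappa\psi(y)$. The other two are trivial if $u=0$. Otherwise, $y\ge\Delta\ge2\beta u$ and $w(H+\tau\Delta)\le1$ give
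$$\frac{wuy}p\le\frac{wu}\kappa\Big(\frac Hy+\tau\Big)\le\frac{wu(H+\tau\Delta)}{\kappa\Delta}\le\frac1{2\beta\kappa}.$$
The last bound follows from $u\le y/(2\beta)$. ∎

**Lemma 3.** On every run, $\lambda I\preceq\Lambda_{k,h}\preceq\lambda\Xi^2I$ and $\Sigma_{k,h}\preceq\Lambda_{k,h}\preceq2\Sigma_{k,h}$. There are at most $N$ epochs.

*Proof.* Every record has $w\le1/H$ and $p\ge p_0$. Therefore $\|\Lambda_{k,h}\|_{\mathrm{op}}\le\lambda(1+24H^2K^2/\rho)\le\lambda\Xi^2$.

The matrices $\Lambda_{k,h}$ are nondecreasing in $k$. After Step 1, the eigenvalues of $\Sigma_{k,h}^{-1/2}\Lambda_{k,h}\Sigma_{k,h}^{-1/2}$ are at least one and have product less than two. This proves the second claim.

Between consecutive epoch openings, $\prod_h\det\Lambda_{k,h}$ at least doubles. The number of epochs is thus at most $1+2dH\iota/\log2\le N$. ∎

### A.3 Residual sampling

**Lemma 4.** The measure $\nu_{\mathrm{res}}$ is a probability measure. Given $g_<,g,q$ and the statistics of the replacement trajectory, it can be sampled in expected time $\mathcal O(dH/\alpha)$.

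*Proof.* By (8), $q'\ge1-\alpha/4$ and $\|g-g'\|_1\le\alpha b/4$. Hence
$$
\frac{\mathrm d\nu_0}{\mathrm d\nu'}(R,Y)=\frac{\mathbf 1\{R=\emptyset\}\,f(Y-g_<-g)}{q'\,f(Y-g_<-g')}
\le\frac{e^{\alpha/4}}{1-\alpha/4}\le\frac1{1-\alpha/2}\le1+\alpha\le\frac{c+\alpha}c .
$$
Thus (7) is nonnegative, and its total mass is one.

To sample it, draw $O\sim\nu'$ and accept with probability $1-\frac c{c+\alpha}\frac{\mathrm d\nu_0}{\mathrm d\nu'}(O)$. Repeat until acceptance. The accepted draw has law $\nu_{\mathrm{res}}$. Each trial costs $\mathcal O(dH)$ and succeeds with probability $\alpha/(c+\alpha)\ge\alpha$. ∎

### A.4 Nets

Fix an $H/(2\Xi)$-net $\mathcal N$ inside the Euclidean ball of radius $H$ in $\mathbb R^d$, with $|\mathcal N|\le(1+4\Xi)^d\le\Xi^{2d}$.

Let $\mathcal V_{H+1}=\{0\}$. For $h\le H$, let $\mathcal V_h$ contain the functions of $s$ of the two forms
$$\max_a\min_{\ell\le\lfloor N\rfloor}\big[r_h+\langle\phi,\theta_\ell\rangle+\|B_\ell\phi\|_2\big]_{[0,H]},\qquad\max_a\max_{\ell\le\lfloor N\rfloor}\big[r_h+\langle\phi,\theta_\ell\rangle-\|B_\ell\phi\|_2\big]_{[0,H]},$$
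where all entries of $\theta_\ell\in\mathbb R^d$ and $B_\ell\in\mathbb R^{d\times d}$ lie in $[-2\beta H,2\beta H]$.

**Lemma 5.**

- (a) Let $\lambda I\preceq\Lambda\preceq\lambda\Xi^2I$, and let $G$ be a norm or a linear functional. Then
$$\sup_{\|v\|_\Lambda\le1}G(v)\le2\max\{G(v):v\in\mathcal N,\ \|v\|_\Lambda\le2\}.$$
- (b) Each $\mathcal V_h$ has a $\Xi^{-2}$-cover $\mathcal V_h^0$ in the supremum norm with $\log|\mathcal V_h^0|\le49d^3H\iota^2$.

*Proof.* (a) If $\|v\|_\Lambda\le1$, then $\|v\|_2\le H$. Some $v'\in\mathcal N$ therefore satisfies $\|v-v'\|_\Lambda\le1/2$. Use $G(v)\le G(v')+G(v-v')$, take the supremum, and rearrange.

(b) Round all entries toward zero to multiples of $\Xi^{-2}/(2d)$. This changes the function by at most $\Xi^{-2}$. Since $\Xi\ge8dH$ and $\iota\le\Xi$, we have $8\beta Hd\le36\Xi^2$. Each entry thus takes at most $1+8\beta Hd\,\Xi^2\le\Xi^6$ values. There are at most $2d^2N$ entries and two forms, so the log-cardinality is at most $48d^3H\iota^2+\log2$. ∎

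## B Proof of Theorem 1

Fix $Z,k,z'$. We first describe the law of the core in three steps.

1. The law of $W$ depends only on $z_1,\dots,z_{k-1}$. It is the same under $Z$ and $Z'$.
2. Given $W$, the outcome has law $\nu'$ under $Z'$. Under $Z$ it has law $\mathcal R\otimes\mathrm{Lap}(g_<+g)$, where $\mathcal R(\emptyset)=q$.
3. Given $(W,O)$, the final core is drawn from a kernel $T(W,O)$ that depends only on $z_{k+1},\dots,z_t$. This is the kernel used by RESUME.

Only the second step needs justification. Draw in advance an independent Laplace vector $\zeta_i$ for each episode $i$, to be used if an epoch opens there. Policies, weights, sampling probabilities and switching tests never read an open accumulator. So, for each $i\le k$, any event of the form $\{W\in E,\ k_0=i\}$ is determined without $\zeta_i$. It follows that $\zeta_{k_0}$ has law $\mathrm{Lap}(0)$ given $W$. Moreover, $W$ and the users determine $g_<$, $g$ and the probabilities $p_{k,h}$, and the sampling coins of episode $k$ are fresh. This proves the second step.

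The flag is independent of the core. The target law $\mathsf A(Z')$ therefore has two parts. With mass $\alpha$, it is a run with flag $1$. With mass $1-\alpha$, it has flag $0$ and a core generated by drawing $W$, then $O\sim\nu'$, and then applying $T$.

Restart is the only branch that returns flag $1$. It has probability $(1-\alpha)\cdot\alpha/(1-\alpha)=\alpha$ and produces exactly the first part.

Now condition on $W$. Each remaining branch returns flag $0$, and its output measure is obtained by applying $T$ to a measure on outcomes:

| Branch | Measure on outcomes |
|---|---|
| Keep | $(1-2\alpha)q\,\nu_0=c\,\nu_0$ |
| Redo | $(1-2\alpha)(1-q)\,\nu'=(1-2\alpha-c)\,\nu'$ |
| Repair | $\alpha\,\nu_{\mathrm{res}}=(c+\alpha)\nu'-c\,\nu_0$ |

For the first row, note that the Keep decision depends on the core only through the event $R=\emptyset$. The retained continuation therefore still has conditional law $T(W,O)$. For the third row, the stored frames and record indices determine each episode's policy and whether sampling was disabled. Replay thus reproduces every $(g_i,q_i)$ with $i\ne k$, and the checksum yields the true $(g,q)$.

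The three measures sum to $(1-\alpha)\nu'$. Integrating over $W$ gives the second part of the target law, which proves exactness.

By (8), the probability of a branch other than Keep is at most $2\alpha+\alpha/4\le\rho$. The input and output of the unlearner thus form a coupling of $\mathsf A(Z)$ and $\mathsf A(Z')$ that agrees with probability at least $1-\rho$. This proves TV stability.

Finally, a learning step uses only the current metadata, the next user and fresh randomness. Both learning steps and requests therefore preserve the property that the metadata has the law of a fresh run on the current sequence. Induction proves the claim about interleaving. ∎

## C Proof of Theorem 2

Part 1 is proved in Appendix E.4. Parts 2 and 3 are proved in Appendices D.1 and D.2. ∎

## D Unlearning Cost

### D.1 Running time

Let $n\le\min\{HK,n_{\max}+H\}$ be the buffer size. Evaluating (2) for all actions at one state costs $\mathcal O(Nd^2|\mathcal A|)$. An episode, including its determinant tests, therefore costs $\widetilde{\mathcal O}(d^3H^2|\mathcal A|)$.

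Opening an epoch costs $\mathcal O(Hd^3+NHd^2+nNd^2|\mathcal A|)$ when the matrix square roots and inverses are stored with the frames. There are at most $\min\{N,K\}$ epochs. A run thus costs
$$\widetilde{\mathcal O}\big(d^3H^2|\mathcal A|K+d^4H^2|\mathcal A|n\big)\le\widetilde{\mathcal O}(d^4H^3|\mathcal A|K).$$

The buffer is ordered by episode, so Keep needs one binary search, at cost $\mathcal O(\log n_{\max})=\mathcal O(\log(dH\iota))$. Every other branch makes at most one replay pass and one learning pass. Repair also samples $\nu_{\mathrm{res}}$. Since Repair has probability $\alpha$, Lemma 4 shows that this sampling adds $\mathcal O(dH)$ to the expected cost. Together with Theorem 1, this proves part 2.

### D.2 Memory cost

Each epoch stores $\mathcal O(Hd^2)$ numbers, and the checksum has $2dH+1$ entries. The buffer has $n$ records. Formula (6) and all replay sums are computed one term at a time. The working memory is therefore of the same order as the retained memory. Lemma 3 now gives part 3.

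### D.3 Proof of Proposition 1

Keep the core and the flag. Replace the checksum by a table that is maintained for both values of the flag.

In case (a), the table lists all pairs $(g_i,q_i)$, from which $g_<,g,q$ can be read. In case (b), it lists the sum of the $g_i$ in each epoch. The supplied user gives $(g,q)$. Subtracting $g$ and the contributions of later users from the epoch's sum gives $g_<$.

Change Restart so that it draws $O\sim\nu'$, resumes from $(W,O)$, and sets the flag to $1$. By Appendix B, the core and flag after unlearning still have the target law.

In both cases the table is a deterministic function of the core and the user sequence, so it remains to restore this function's value. On Keep, replace the contribution of $z_k$ by that of $z'$. On the other branches, keep the part belonging to episodes before $k$ and rebuild the rest while resuming. No user before position $k$ is queried. The learner's policies and the branch probabilities are unchanged. ∎

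## E Regret Analysis

### E.1 Proof overview

We analyze the learner without the buffer cap, and then show that the cap is not reached.

Let $\mathcal F_{k,h}$ contain everything generated before $s_{h+1}^k$, including $(s_h^k,a_h^k)$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k,1}]$. The frame of episode $k$ is *valid at stage $h$* if
$$
\big\|\bar\theta^{(j)}_{k,h}-\theta_h^{(j)}(\bar V_{k,h+1})\big\|_{\Sigma_{k,h}}\le\beta\quad(j=1,2),\qquad\big\|\underline\theta_{k,h}-\theta_h^{(1)}(\underline V_{k,h+1})\big\|_{\Sigma_{k,h}}\le\beta .
$$
Let $\mathcal G_k\in\mathcal F_{k,1}$ be the event that the frames of episodes $1,\dots,k$ are valid at all stages. We call $V$ *bracketed at $(k,h)$* if $\underline V_{k,h+1}\le V\le\bar V_{k,h+1}$.

Lemma 6 collects the consequences of validity. Lemma 7 compares the sampled Gram matrix with the full one, and Lemma 8 proves validity by induction. A single potential $\Phi$ then controls both the regret and the buffer size.

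### E.2 Matrix comparison and regression confidence

**Lemma 6.** If the frames of episodes $1,\dots,k$ are valid at all stages at least $h$, then $\underline V_{k,h}\le V_h^\star\le\bar V_{k,h}$. On every history,
$$\Gamma_{k,h}(s)\le\Delta_{k,h}(s,\pi_h^k(s)).\tag{10}$$
On $\mathcal G_k$, the following hold at every $(s,a)$, for $j=1,2$ and every $V$ bracketed at $(k,h)$:
$$P_h\Gamma_{k,h+1}\le\Delta_{k,h}\le P_h\Gamma_{k,h+1}+4\beta u_{k,h},\tag{11}$$
$$|m_{k,h}^{(j)}-P_h\chi_j(V)|\le\tfrac32\Delta_{k,h},\tag{12}$$
$$\mathbb V_hV^\star_{h+1}\le1/w_{k,h}\le\mathbb V_hV_{h+1}^\star+H+2\tau\Delta_{k,h}.\tag{13}$$

*Proof.* Validity bounds each prediction error by $\beta u$. Use backward induction on the stage, simultaneously for all $i\le k$. Before clipping, each upper candidate in (2) is at least $r_h+P_h\bar V_{i,h+1}\ge Q_h^\star$. Each lower candidate is at most $r_h+P_h\underline V_{i,h+1}\le Q_h^\star$. Clipping and taking extrema preserve these bounds.

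For (10), evaluate $\bar Q_{k,h}-\underline Q_{k,h}$ at the greedy action and use the candidates with $i=k$. With $x=\langle\phi,\bar\theta_{k,h}^{(1)}-\underline\theta_{k,h}\rangle$, the difference is at most $[x+2\beta u_{k,h}]_{[0,H]}\le\Delta_{k,h}$.

On $\mathcal G_k$, we have $|[x]_{[0,H]}-P_h\Gamma_{k,h+1}|\le2\beta u_{k,h}$, which gives (11). Since $\chi_j$ is $1$-Lipschitz, the left side of (12) is at most $\beta u_{k,h}+P_h\Gamma_{k,h+1}\le\frac32\Delta_{k,h}$.

Apply (12) to $V_{h+1}^\star$. The clipped variance estimate in (3) then differs from $\mathbb V_hV_{h+1}^\star$ by at most $6H\Delta_{k,h}$. Since $\tau\ge6H$, this proves (13). ∎

For the analysis, define
$$A_{k,h}=\lambda I+\sum_{i<k}w_{i,h}\phi_h^i(\phi_h^i)^\top,\qquad\Phi=\sum_{k=1}^K\mathbb E_k\sum_{h=1}^Hw_{k,h}u_{k,h}^2 .$$

**Lemma 7.** With probability at least $1-\delta/4$, we have $\Phi\le300dH\iota$ and, for all $k,h$,
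$$v\in\mathcal N,\quad\|v\|_{\Lambda_{k,h}}\le2\quad\Longrightarrow\quad\|v\|_{A_{k,h}}^2\le9.\tag{14}$$

*Proof.* Fix $h$ and $v\in\mathcal N$, and suppress $h$. Put
$$X_i=\mathbf 1\{\|v\|_{\Sigma_i}\le2\}\,\frac{\xi_i}{p_i}\,w_i\langle v,\phi^i\rangle^2 .$$
By (9), $0\le X_i\le4w_iu_i^2/p_i\le1/(\beta^2\kappa)$. Its mean given $\mathcal F_{i,h}$ is the same expression without $\xi_i/p_i$. Apply Lemma 1(c) with $L=3d\iota$. A union bound over $h$ and $v$ costs at most $H\Xi^{-d}\le\delta/8$.

If $\|v\|_{\Lambda_k}\le2$, all indicators with $i<k$ equal one because $\Sigma_i\preceq\Lambda_k$. Hence
$$\|v\|_{A_k}^2\le2\|v\|^2_{\Lambda_k}+12d\iota/(\beta^2\kappa)\le9.$$
This proves (14). Lemmas 5(a) and 3 now give $A_k\preceq36\Lambda_k\preceq72\Sigma_k$.

By (8), $w_ku_k^2\le1/H$. Since $\min\{1,x\}\le2\log(1+x)$,
$$\sum_kw_ku_k^2\le144\sum_k\log\big(1+w_k\|\phi^k\|_{A_k^{-1}}^2\big)=144\log\frac{\det A_{K+1}}{\lambda^d}\le144d\iota .$$
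Finally, apply Lemma 1(c) with $L=\iota$ to $\sum_hw_{k,h}u_{k,h}^2\in[0,1]$. Except with probability $\delta/8$, this gives $\Phi\le288dH\iota+4\iota\le300dH\iota$. ∎

**Lemma 8.** With probability at least $1-7\delta/8$, both $\mathcal G_K$ and the conclusions of Lemma 7 hold.

*Proof.* Fix $h$ and $j$, and suppress them where possible. Write $s_i'=s_{h+1}^i$ and $V^\star=V_{h+1}^\star$.

**Step 1: the error identity.** Define
$$\varepsilon_i(V)=\chi_j(V(s_i'))-P_h\chi_j(V)(s_h^i,a_h^i),\qquad\eta_i(V)=\frac{\xi_i}{p_i}\big(\varepsilon_i(V)-e_i\big)-\big(\varepsilon_i(V^\star)-e_i\big).$$
Let $\zeta_{(\ell)}$ be block $(h,j)$ of the initial noise in epoch $\ell$. Substituting (4) into (6) gives, whenever an epoch opens at $k$,
$$
\Lambda_k\big(\widehat\theta_k(V)-\theta(V)\big)=\sum_\ell\Sigma_{(\ell)}^{1/2}\zeta_{(\ell)}-\lambda\theta(V)+\sum_{i<k}w_i\phi^i\big(\varepsilon_i(V^\star)+\eta_i(V)\big).\tag{15}
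$$
We bound the three terms in the norm $\|\cdot\|_{\Lambda_k^{-1}}$.

At most $2dHN$ Laplace coordinates are drawn in total. All have magnitude at most $3\iota b$, except with probability $2dHN\,\Xi^{-3}\le\delta/8$. Since $\Sigma_{(\ell)}\preceq\Lambda_k$, the first term then has norm at most $3N\sqrt d\,\iota b\le1$. By Assumption 1, the second has norm at most $\sqrt\lambda H\sqrt d=\sqrt d$.

**Step 2: moments of the correction.** Suppose that $\mathcal G_i$ holds and that $V$ is $\mathcal F_{i,h}$-measurable and bracketed at $(i,h)$. Averaging over $\xi_i$, and then over $s_i'$, gives $\mathbb E[\eta_i(V)\mid\mathcal F_{i,h}]=0$. By (12),
$$|\varepsilon_i(V)-e_i|\le\Gamma_{i,h+1}(s_i')+\tfrac32\Delta_i\le\tfrac32y_i .$$
The same bound holds for $V^\star$. Thus $|\eta_i(V)|\le\frac32y_i(\xi_i/p_i+1)\le3y_i/p_i$.

Given $s_i'$, the mean of $(\xi_i/p_i+1)^2$ is $1/p_i+3\le4/p_i$. By (11), $\mathbb E[y_i\mid\mathcal F_{i,h}]\le2\Delta_i$. Using (9), we obtain
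$$
w_iu_i|\eta_i(V)|\le\frac3{2\beta\kappa},\qquad\mathbb E[\eta_i(V)^2\mid\mathcal F_{i,h}]\le\frac{9(H+2\tau\Delta_i)}\kappa\le\frac{18}{\kappa w_i}.\tag{16}
$$

**Step 3: uniform concentration.** For $v\in\mathcal N$, define the $\mathcal F_{i,h}$-measurable indicator
$$J_i=\mathbf 1\{\mathcal G_i\text{ holds and }\|v\|_{\Sigma_i}\le2\}.$$
For $U\in\mathcal V^0_{h+1}$, let $U^{[i]}=\min\{\bar V_{i,h+1},\max\{\underline V_{i,h+1},U\}\}$. This function is bracketed at $(i,h)$ on $\mathcal G_i$. Consider the martingale differences
$$X_i=J_iw_i\langle v,\phi^i\rangle\,\varepsilon_i(V^\star),\qquad X_i'=J_iw_i\langle v,\phi^i\rangle\,\eta_i(U^{[i]}).$$
By (8) and (16), $|X_i|\le2w_iu_iH\le1/\beta$ and $|X_i'|\le3/(\beta\kappa)$.

A $1$-Lipschitz map does not increase variance. So (13) and (16) bound the sums of conditional variances over $i<k$ by $\|v\|_{A_k}^2$ and $18\|v\|_{A_k}^2/\kappa$, respectively.

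Apply Lemma 1(a) to $X_i$ with $t=\beta/90$ and $L=3d\iota$. Apply it to $X_i'$ with $t=\beta\kappa/1620$ and $L=60d^3H\iota^2$. By Lemma 5(b), each union bound, over $(h,j,v)$ or $(h,j,v,U)$, costs at most $2H\Xi^{-d}\le\delta/4$. On these events and (14), whenever $\|v\|_{\Lambda_k}\le2$,
$$
\sum_{i<k}X_i\le\frac\beta{10}+\frac{270d\iota}\beta\le\frac\beta5,\qquad\sum_{i<k}X_i'\le\frac\beta{10}+\frac{97200\,d^3H\iota^2}{\beta\kappa}\le\frac\beta5.\tag{17}
$$
The events used so far, including those of Lemma 7, fail with total probability at most $7\delta/8$. We work on their intersection.

**Step 4: induction.** Suppose that an epoch opens at $k$, all earlier frames are valid, and the new frame is valid at stages greater than $h$. Let $V$ be $\bar V_{k,h+1}$ or $\underline V_{k,h+1}$. Lemma 6 and the monotonicity in (2) give, for every $i<k$,
$$\underline V_{i,h+1}\le\underline V_{k,h+1}\le V^\star\le\bar V_{k,h+1}\le\bar V_{i,h+1}.$$
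Hence $V$ is bracketed at every $(i,h)$ with $i<k$.

A valid regression vector has Euclidean norm at most $H\sqrt d+\beta H\le2\beta H$. Also, $\|\beta\Sigma^{-1/2}\|_{\mathrm{op}}\le\beta H$. After repeating candidates if necessary, we have $V\in\mathcal V_{h+1}$. Choose $U\in\mathcal V_{h+1}^0$ within $\Xi^{-2}$ of $V$. Because $V$ is bracketed, every $U^{[i]}$ is also within $\Xi^{-2}$ of $V$.

For $v\in\mathcal N$, we have $w_i|\langle v,\phi^i\rangle|\le1$. Therefore
$$\sum_{i<k}w_i|\langle v,\phi^i\rangle|\,\big|\eta_i(V)-\eta_i(U^{[i]})\big|\le\frac{2K}{p_0\Xi^2}\le1.$$
If $\|v\|_{\Lambda_k}\le2$, then $J_i=1$ for every $i<k$. By (17), the inner product of $v$ with the last term of (15) is at most $2\beta/5+1$. Lemma 5(a) bounds the norm of that term by $4\beta/5+2$. Altogether,
$$\|\widehat\theta_k(V)-\theta(V)\|_{\Lambda_k}\le1+\sqrt d+\tfrac45\beta+2\le\beta.$$
The new frame is thus valid at stage $h$. Induction backward over stages and forward over epochs proves $\mathcal G_K$. ∎

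### E.3 Bonus, variance, and buffer sums

**Lemma 9.** Let $B=\beta\sum_k\mathbb E_k\sum_hu_{k,h}$. On $\mathcal G_K$,
$$B\le\beta H\sqrt{3\Phi K}+8\beta^2\tau H\Phi .$$

*Proof.* Fix an episode and omit its index on states and actions. We have $0\le P_hV_{h+1}^\star(s_h,a_h)\le V_h^\star(s_h)\le H$. Shifting the index in the sum of second moments, and then telescoping, gives
$$
\begin{aligned}
\mathbb E_k\sum_h\mathbb V_hV^\star_{h+1}
&\le\mathbb E_k\sum_h\big[V_h^\star(s_h)^2-(P_hV^\star_{h+1})^2\big]\\
&\le2H\,\mathbb E_k\sum_h\big[V_h^\star(s_h)-P_hV_{h+1}^\star\big]=2HV_1^\star(s_1)\le2H^2 .
\end{aligned}
$$
Iterating (10) and (11) gives $\mathbb E_k\Delta_{k,h}\le4\beta\,\mathbb E_k\sum_{h'\ge h}u_{k,h'}$. By (13),
$$\sum_k\mathbb E_k\sum_h1/w_{k,h}\le3H^2K+8\tau HB.$$
Cauchy–Schwarz now yields $B^2\le\beta^2\Phi(3H^2K+8\tau HB)$. Solving this quadratic inequality proves the claim. ∎

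**Lemma 10.** On $\mathcal G_K$, we have $\sum_k\mathbb E_k\sum_h\xi_{k,h}\le1+512\beta^2\kappa H^3\Phi$.

*Proof.* On $[0,\infty)$, the function $\psi$ is increasing and convex, since $\psi''(x)=2H^2/(H+\tau x)^3$. It also satisfies
$$\psi'(x)\le\frac{2x}{H+\tau x},\qquad\psi(x+x')\le\tfrac12\psi(2x)+\tfrac12\psi(2x')\le2\psi(x)+2\psi(x').$$
Fix $k$, suppress it, and set $\Delta_{H+1}=0$. Convexity, (11), Jensen's inequality and (10) give
$$
\psi(\Delta_h)\le\psi(P_h\Gamma_{h+1})+4\beta u_h\psi'(\Delta_h)\le\mathbb E[\psi(\Delta_{h+1})\mid\mathcal F_{k,h}]+\frac{8\beta u_h\Delta_h}{H+\tau\Delta_h}.
$$
Let $\Psi=\mathbb E_k\sum_h\psi(\Delta_h)$. Unroll the recursion, sum over $h$, and apply Cauchy–Schwarz:
$$\Psi\le8\beta H\,\mathbb E_k\sum_h\frac{u_h\Delta_h}{H+\tau\Delta_h}\le8\beta H\Big(\Psi\cdot\mathbb E_k\sum_h\frac{u_h^2}{H+\tau\Delta_h}\Big)^{1/2}.$$
By (3), $1/w_h\le2H(H+\tau\Delta_h)$. Hence $\Psi\le128\beta^2H^3\,\mathbb E_k\sum_hw_hu_h^2$.

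By (10), $y_h\le\Delta_h+\Delta_{h+1}$. Therefore
$$\mathbb E_k\sum_h\xi_h=\mathbb E_k\sum_hp_h\le Hp_0+4\kappa\Psi.$$
Summing over episodes and using $HKp_0\le1$ completes the proof. ∎

### E.4 Regret bound

Apply Lemma 1(b) with $L=\iota$ to $\sum_h\xi_{k,h}\in[0,H]$. Intersect its event with that of Lemma 8. The intersection has probability at least $1-\delta$. On it, Lemma 10 and $\Phi\le300dH\iota$ give
$$\sum_{k,h}\xi_{k,h}\le2+307200\,\beta^2\kappa dH^4\iota+H\iota<n_{\max}.$$
The capped and uncapped learners therefore coincide on this event when they use the same randomness.

On $\mathcal G_k$, validity gives $\bar Q_{k,h}\le r_h+P_h\bar V_{k,h+1}+2\beta u_{k,h}$. Subtract the Bellman equation of $\pi^k$ and iterate over stages. Together with optimism, this yields
$$V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\le\bar V_{k,1}(s_1^k)-V_1^{\pi^k}(s_1^k)\le2\beta\,\mathbb E_k\sum_hu_{k,h}.$$
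By Lemma 9,
$$\mathrm{Regret}(K)\le2B\le2\beta H\sqrt{3\Phi K}+16\beta^2\tau H\Phi .$$
Substitute $\beta=100\sqrt{d\iota}$, $\Phi\le300dH\iota$, and $\tau=\mathcal O(d^{5/2}H^3\iota^{3/2}/\rho)$. The two terms become $\mathcal O(dH^{3/2}\sqrt K\,\iota)$ and $\mathcal O(d^{9/2}H^5\iota^{7/2}/\rho)$. This proves part 1 of Theorem 2. ∎

## F Proof of Theorem 3

**The family.** There are four states $s_0,s_+,s_-,s_\circ$, and each episode starts at $s_0$. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. For $a\in\{1,2\}$, set
$$\phi(s_0,a)=\mathbf e_a,\qquad\phi(s_+,a)=\mathbf e_1,\qquad\phi(s_-,a)=\mathbf e_2,\qquad\phi(s_\circ,a)=\tfrac12(\mathbf e_1+\mathbf e_2).$$
The rewards are $r_1=0$ and $r_2=\langle\phi,\mathbf e_1\rangle$. For $|\gamma|\le1/2$, let
$$\mu_1=\Big(\tfrac{1+\gamma}2\delta_{s_+}+\tfrac{1-\gamma}2\delta_{s_-},\ \delta_{s_\circ}\Big),\qquad\mu_2=(\delta_{s_0},\delta_{s_0}).$$
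Assumption 1 holds. At $s_0$, action $1$ has value $(1+\gamma)/2$ and action $2$ has value $1/2$. A user is described by one sign, its response to action $1$. The signs are independent with mean $\gamma$.

Let $\mathsf Y=\mathsf A(Z)$ be the entire output, and let $\mathbb P_\gamma$ be its law. Unless stated otherwise, expectations and information quantities are taken at $\gamma=0$.

**Step 1: the posterior is a product measure.** Fix $k$. Draw an independent uniform sign $z'$, and let $\mathsf Y'=\mathcal U(\mathsf Y,k,z')$. By exactness, $(z_{<k},z',z_{>k},\mathsf Y')$ has the same law as $(z_{<k},z_k,z_{>k},\mathsf Y)$.

Because $\mathcal U$ is forward, $(\mathsf Y',z',z_{>k})$ is computed from $(\mathsf Y,z_{>k})$ and independent randomness. The data-processing inequality gives
$$I(z_{<k};\mathsf Y,z_k,z_{>k})=I(z_{<k};\mathsf Y',z',z_{>k})\le I(z_{<k};\mathsf Y,z_{>k}).$$
These quantities are finite. By the chain rule,
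$$I(z_{<k};z_k\mid\mathsf Y,z_{>k})=0\qquad\text{for every }k.\tag{18}$$

Condition on $\mathsf Y$ and use downward induction from $k=K$. Suppose that the block $z_{\le k}$ and the variables $z_{k+1},\dots,z_K$ are mutually independent. Conditioning further on $z_{>k}$ then leaves the law of $z_{\le k}$ unchanged, so (18) makes $z_k$ independent of $z_{<k}$. It follows that $z_1,\dots,z_K$ are independent given $\mathsf Y$, almost surely.

**Step 2: the effective sample size.** Put $\bar z_k=\mathbb E[z_k\mid\mathsf Y]$ and $n=\sum_k\mathbb E\bar z_k^2$. Pinsker's inequality gives $I(z_k;\mathsf Y)\ge\mathbb E\bar z_k^2/2$. Since the signs are independent, $\sum_kI(z_k;\mathsf Y)\le m$. Hence $n\le2m$.

Also, $\mathbb E|\bar z_k|$ equals the TV distance between the laws of $\mathsf Y$ given $z_k=1$ and given $z_k=-1$. By stability and convexity, this is at most $\rho_0$. Thus
$$n\le\min\{2m,\rho_0K\}.$$

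**Step 3: testing.** By Step 1,
$$\frac{\mathrm d\mathbb P_\gamma}{\mathrm d\mathbb P_0}(\mathsf Y)=\mathbb E\Big[\prod_k(1+\gamma z_k)\,\Big|\,\mathsf Y\Big]=\prod_k(1+\gamma\bar z_k).$$
We have $\mathbb E\bar z_k=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore $D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_\gamma)\le\gamma^2n$.

Choose $\gamma=1/\sqrt{8(1+n)}$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_{\pm\gamma})\le1/4$, so $\mathrm{TV}(\mathbb P_\gamma,\mathbb P_{-\gamma})\le1/2$.

Let $S\in[0,1]$ be the fraction of episodes whose policy chooses action $1$ at $s_0$. It is a function of $\mathsf Y$. Consequently,
$$\mathbb E_\gamma\mathrm{Regret}(K)+\mathbb E_{-\gamma}\mathrm{Regret}(K)=\frac{K\gamma}2\big(1-\mathbb E_\gamma S+\mathbb E_{-\gamma}S\big)\ge\frac{K\gamma}4 .$$
One of the two expected regrets is at least $K\gamma/8\ge K/(23\sqrt{1+n})$. The bound on $n$ from Step 2 completes the proof. ∎
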